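# Limits of Recombination in Markovian Stochastic Programming

Claude

*Autonomous unpublished manuscript*

The Fortet-Mourier stability bound of Wozabal (2023) applies to *admissible* scenario lattices, in which every arc is a possible transition of the original process. This paper shows what that requirement costs for smooth Markov processes in $\mathbb R^d$ whose shocks have densities and can be recovered from the transitions. Fix the horizon, localize the process near a regular trajectory, and let $m_t$ be the dimension of the state in stage $t$. Either the process is an autoregression in suitable coordinates and $O(\varepsilon^{-m_t})$ nodes give accuracy $\varepsilon$, or some stage needs order $\varepsilon^{-m_t-1/2}$ nodes. The gap $1/2$ is best possible. For analytic time-homogeneous models with one shock, if the obstruction occurs after the state has reached dimension $d$, the exponent in the lower bound tends to $d+1$ as the horizon grows. This is also best possible, and it covers GARCH log-prices. Finally, we construct planar random walks whose admissible lattices are as large as scenario trees up to logarithmic factors for a fixed horizon, and of superpolynomial size in the horizon for a fixed accuracy.

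## 1. Introduction

A multi-stage stochastic program is usually solved after its data process $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ has been replaced by a finite one. A scenario tree stores the whole history in each node. With $k$ shocks per stage, it has order $\varepsilon^{-k(T-1)}$ leaves at accuracy $\varepsilon$ (see Pflug and Pichler 2026). A scenario lattice lets different histories meet in one node. For a Markov process in $\mathbb R^d$, one therefore hopes for the quantization rate of $\varepsilon^{-d}$ nodes per stage (Graf and Luschgy 2000).

Upper bounds of this order go back to Bally and Pagès (2003) for optimal stopping. For stochastic programs, Wozabal (2023) bounds the error by a sum of Fortet-Mourier distances between conditional distributions. That paper names VARMA and GARCH models among its examples, and its Assumption 1 requires every transition of the lattice to be possible for the original process. If there are fewer shocks than state variables, the successors of a state fill only a curve or a surface. Histories can then meet only where these surfaces intersect exactly, so the size of a lattice becomes a question of incidence geometry.

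Related difficulties are familiar in option pricing. Ritchken and Trevor (1999) give up exact recombination of the variance in GARCH lattices, and Lyuu and Wu (2005) prove that particular GARCH lattices grow exponentially. Dai and Lyuu (2007) obtain exact recombination for Asian options by keeping prices integral. In control theory, Bicchi et al. (2002) study when quantized inputs generate discrete reachable sets. These works concern specific constructions or input sets. We know of no earlier lower bound, beyond the quantization rate, that holds for all admissible lattices of a given accuracy.

We prove such bounds under the smoothness conditions of Section 2.1. The contributions are as follows.

1. We identify a condition on second derivatives, called *twist*, that raises the exponent of the lattice size by at least $1/2$ (Theorem 2). The bound extends to lattices that are only nearly admissible. An affine process attains it (Theorem 4).

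2. We show that, locally around a regular trajectory, twist is the only obstruction. Admissible lattices attain the quantization rate exactly when the process is an autoregression in suitable coordinates (Theorem 3).

3. For analytic time-homogeneous models with one shock that are twisted after reaching full dimension, the gap grows to $1$ as $T\to\infty$. This is best possible for every $d\ge2$ (Theorem 5). For a GARCH log-price and its variance, at least order $\varepsilon^{-3+2^{3-T}}$ nodes are needed when $T\ge4$.

4. For almost every member of a family of planar random walks, admissible lattices need order $\varepsilon^{-(T-1)}$ nodes up to logarithms when $T$ is fixed, and $\exp(cT^{1/3})$ nodes when $\varepsilon$ is fixed (Theorem 6). These walks belong to the affine class in Theorem 1 of Wozabal (2023).

The proofs use three ideas from other fields. Counting nearby pairs of points on a curve is standard in the incidence theory that began with Szemerédi and Trotter (1983); see Solymosi and Vu (2004) for evenly spread point sets. The normal form in Theorem 3 is a time-varying version of the feedback linearization theorem of Grizzle (1986) and Jakubczyk (1987). Lemma 4 adapts the treatment of unit distances in typical norms by Matoušek (2011) and Alon et al. (2023).

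Section 2 sets up the problem and defines twist. Section 3 proves the general gap, Section 4 treats one shock, and Section 5 treats random walks. Section 6 concludes.

**Notation:** Random vectors are printed in bold, $\|\cdot\|$ is the Euclidean norm, and $d_W$ is the Wasserstein distance of order one. *Smooth* means $C^\infty$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the process and on $T$. They never depend on the lattice, on $\varepsilon$, or on the parameter $M$ introduced below.

## 2. Problem Definition and Basic Facts about Lattices

Section 2.1 introduces the processes and two measures of lattice quality. Section 2.2 shows that these measures determine the worst-case error in optimal values, and Section 2.3 defines twist.

### 2.1. Processes and Scenario Lattices

Let $\xi_1\in\mathbb R^d$ be deterministic and
$$\boldsymbol\xi_t=F_t(\boldsymbol\xi_{t-1},\boldsymbol u_t),\qquad t=2,\dots,T.$$
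The following is assumed throughout.

**Assumption 1.** *The shocks $\boldsymbol u_t\in\mathbb R^k$ are independent. The support of $\boldsymbol u_t$ is a closed, possibly unbounded box $U_t$, and $\boldsymbol u_t$ has a density that is positive and continuous in the interior of $U_t$. The maps $F_t:\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ are smooth, $F_t(\xi,\boldsymbol u_t)$ is integrable for every $\xi$, and there are smooth maps $G_t$ with $G_t(\xi,F_t(\xi,u))=u$.*

Write $P_t(\xi)$ for the distribution of $F_t(\xi,\boldsymbol u_t)$. Its support is the closed set $S_t(\xi)=F_t(\xi,U_t)$.

A *lattice* is a Markov chain $\tilde{\boldsymbol\xi}$ that starts in $\xi_1$ and has a finite support $\mathcal N_t\subset\mathbb R^d$ in each stage. Its transition distributions are $\tilde P_t(\xi)$, its *arcs* are the transitions of positive probability, and its *width* is $N=\max_t|\mathcal N_t|$. Define
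$$B=\sum_{t=2}^T\mathbb E\,d_W\big(P_t(\tilde{\boldsymbol\xi}_{t-1}),\tilde P_t(\tilde{\boldsymbol\xi}_{t-1})\big),\qquad \Delta=\sum_{t=2}^T\mathbb E\operatorname{dist}\big(\tilde{\boldsymbol\xi}_t,S_t(\tilde{\boldsymbol\xi}_{t-1})\big).$$
Then $\Delta\le B$. The lattice is *admissible* if $\Delta=0$.

The quantity $B$ is the bound in Theorem 2 of Wozabal (2023) with all orders and Lipschitz constants equal to one. Every Fortet-Mourier distance dominates $d_W$, and on bounded sets the two are comparable. Our lower bounds therefore hold for all orders, and so do our constructions, which use bounded shocks.

### 2.2. The Worst-Case Error of a Lattice

Consider the dynamic programming equations
$$V_t(x_{t-1},\xi)=\sup_{x_t\in\mathcal X_t(x_{t-1},\xi)}\Big\{\Pi_t(x_t,\xi)+\int V_{t+1}(x_t,\cdot)\,dP_{t+1}(\xi)\Big\},$$
without the integral for $t=T$. Let $\tilde V_t$ solve the same equations for the lattice.

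For $1\le M<\infty$, let $\mathcal C_M$ consist of the problems with finite value functions such that, for $t\ge2$,

- $V_t(x_{t-1},\cdot)$ is $M$-Lipschitz on $\mathbb R^d$, and
- $V_t(x_{t-1},\cdot)$ is $1$-Lipschitz on $S_t(\xi)$ whenever $x_{t-1}\in\mathcal X_{t-1}(x_{t-2},\xi)$ for some $x_{t-2}$.

Large values of $M$ arise when a heavily penalized constraint, such as an exact hedge, can be met on all true trajectories but not on impossible ones.

**THEOREM 1.** *For every lattice,*
$$B+(M-1)\Delta\;\le\;\sup_{\mathcal C_M}|V_1(x_0,\xi_1)-\tilde V_1(x_0,\xi_1)|\;\le\;B+(M+1)\Delta.$$

*Proof.* Let $x$ be feasible at a node $\xi\in\mathcal N_{t-1}$. Extend the restriction of $V_t(x,\cdot)$ to $S_t(\xi)$ to a $1$-Lipschitz function on $\mathbb R^d$. The extension differs from $V_t(x,\cdot)$ by at most $(M+1)\operatorname{dist}(\cdot,S_t(\xi))$. Hence
$$\Big|\int V_t(x,\cdot)\,d\big(P_t(\xi)-\tilde P_t(\xi)\big)\Big|\le d_W\big(P_t(\xi),\tilde P_t(\xi)\big)+(M+1)\int\operatorname{dist}(\cdot,S_t(\xi))\,d\tilde P_t(\xi).$$
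Adding these errors by backward induction, as in Wozabal (2023), gives the upper bound.

For the lower bound, Kantorovich duality gives, for each $\xi\in\mathcal N_{t-1}$, a $1$-Lipschitz $f$ with $\int f\,dP_t(\xi)=0$ and $\int f\,d\tilde P_t(\xi)=d_W(P_t(\xi),\tilde P_t(\xi))$. Put $g_t(\xi,\cdot)=f+(M-1)\operatorname{dist}(\cdot,S_t(\xi))$, and put $g_t(\xi,\cdot)=0$ for $\xi\notin\mathcal N_{t-1}$. Let the constraints force $x_t$ to record $(\xi_t,\xi_{t-1})$, and let $\Pi_1=0$ and $\Pi_t=g_t(\xi_{t-1},\xi_t)$. All true conditional expectations of future profits vanish. Thus $V_t=g_t$ for $t\ge2$, the problem lies in $\mathcal C_M$, and $V_1=0$. On the lattice, $\tilde V_1=B+(M-1)\Delta$. □

For admissible lattices, $B$ is thus exactly the worst-case error. In general, a worst-case error of at most $\varepsilon$ implies
$$B\le\varepsilon,\qquad\Delta\le\varepsilon/M.\tag{1}$$
We call a lattice satisfying (1) *$(\varepsilon,M)$-accurate*. We allow $M=\infty$, which means that it is admissible.

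*Remark 1.* With bounded shocks, rounding each new state to a grid gives $B\le\varepsilon$ with $O(\varepsilon^{-d})$ nodes. By Theorem 1, this inadmissible lattice is adequate as long as $M$ stays bounded. Our lower bounds concern large or infinite $M$.

### 2.3. A Condition on Second Derivatives

A *path* is a vector of shocks $u=(u_2,\dots,u_T)$. Let $\Phi_{s,t}(\xi,u)$ be the state reached in stage $t$ from the state $\xi$ in stage $s\le t$, and put $\Phi_t(u)=\Phi_{1,t}(\xi_1,u)$. The directions in which shocks after stage $s$ can move the state form the space
$$R_{s,t}(u)=\{d\Phi_t(u)\,b:\ b_2=\dots=b_s=0\}.$$

An interior point $u^*$ of $\prod_tU_t$ is *regular* if all the dimensions $\dim R_{s,t}$ are constant near it. Regular paths are open and dense, because ranks are lower semicontinuous. By the rank theorem, $\Phi_t$ maps a suitable neighborhood of a regular path onto a manifold $\Xi_t$ of dimension $m_t=\dim R_{1,t}(u^*)$, with connected fibers.

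**DEFINITION 1 (TWIST).** A regular path $u^*$ is *twisted at $(s,t)$* if there are directions $a$ and $b$ with
$$d\Phi_t(u^*)\,a=0,\qquad b_2=\dots=b_s=0,\qquad d^2\Phi_t(u^*)[a,b]\notin R_{s,t}(u^*).$$

Equivalently, the subspace $R_{s,t}(u)$ has a nonzero derivative in a direction $a$ in which the endpoint $\Phi_t(u)$ is stationary. Informally, the supports that start from different earlier states cross at an angle. The condition does not depend on coordinates.

*Example 1 (No twist).* If $k=d$, then $R_{s,t}=\mathbb R^d$ for $s<t$. If the $F_t$ are linear, as in VARMA models, then $d^2\Phi_t=0$. In both cases no path is twisted.

*Example 2 (GARCH and realized variance).* Consider the GARCH(1,1) log-price
$$p_t=p_{t-1}+\sqrt{v_{t-1}}\,u_t,\qquad v_t=\omega+\beta v_{t-1}+\alpha(p_t-p_{t-1})^2,$$
with $\omega,\alpha,\beta>0$. Its transition function is analytic on $\mathbb R^2\times\mathbb R$ if we take $(p_t,\log v_t)$ as the state. A random walk with its realized variance,
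$$(p_t,v_t)=(p_{t-1},v_{t-1})+(u_t,u_t^2),\tag{2}$$
satisfies the same equation for $v_t$ with $\omega=0$ and $\alpha=\beta=1$.

In both models $m_3=2$ whenever $p_3-p_2\ne\beta(p_2-p_1)$. The support in stage $4$ lies on a parabola with slope $2\alpha(p_4-p_3)$ at $(p_4,v_4)$. We can vary $p_3$ and adjust $v_3$ and $u_4$ so that $(p_4,v_4)$ stays fixed, and this changes the slope. Both models are therefore twisted at $(3,4)$.

## 3. A Gap in the Size of Scenario Lattices

Section 3.1 provides two lemmas, and Section 3.2 proves the lower bound for twisted processes. Section 3.3 treats processes without twist, and Section 3.4 shows that the gap between the two cases is sharp.

### 3.1. Lattices as Functions of the Shocks

Let $Q=\prod_tQ_t$ be a closed cube in the interior of $\prod_tU_t$, centered at a regular path $u^*$. Let $\lambda$ be the uniform distribution on $Q$.

If a smooth map $f$ has rank at least $m$ at $u^*$ and $Q$ is small enough, then
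$$\lambda\{u:\|f(u)-y\|\le r\}\le Cr^m\qquad\text{for all } y \text{ and } r>0.\tag{3}$$
To see this, complete $m$ independent components of $f$ by linear functions to a local diffeomorphism and change variables.

**LEMMA 1.** *For every $\theta>0$ there is a $K$ with the following property. For every $(\varepsilon,M)$-accurate lattice with $\varepsilon\le1$, there are a set $\mathcal G\subseteq Q$ with $\lambda(\mathcal G)\ge1-\theta$ and measurable maps $y_t:Q\to\mathcal N_t$ that depend only on $u_2,\dots,u_t$. For each $u\in\mathcal G$ there is a path $\hat u$ such that, for all $s\le t$,*
$$\|\hat u-u\|\le K\varepsilon,\qquad\|y_t(u)-\Phi_t(u)\|\le K\varepsilon,\qquad\|y_t(u)-\Phi_{s,t}(y_s(u),\hat u)\|\le K\varepsilon/M.\tag{4}$$

*Proof.* Let the $\boldsymbol w_t$ be uniform on $[0,1]$, independent of each other and of the shocks. For each $\xi\in\mathcal N_{t-1}$, disintegrate an optimal transport plan. This gives a map $\psi_t$ such that $F_t(\xi,\boldsymbol u_t)$ and $\psi_t(\xi,\boldsymbol u_t,\boldsymbol w_t)$ form an optimal coupling of $P_t(\xi)$ and $\tilde P_t(\xi)$. The recursion $y_1=\xi_1$, $y_t=\psi_t(y_{t-1},u_t,w_t)$ generates the lattice. Therefore
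$$Z=\sum_{t=2}^T\Big(\|y_t-F_t(y_{t-1},u_t)\|+M\operatorname{dist}(y_t,S_t(y_{t-1}))\Big)$$
has mean at most $2\varepsilon$, where $\infty\cdot0=0$.

Fix $w$ so that the mean of $Z$ over the shocks is at most $2\varepsilon$. The density of the shocks is bounded below on $Q$, so $\int Z\,d\lambda\le C\varepsilon$. Put $\mathcal G=\{u\in Q:Z\le C\varepsilon/\theta\}$.

On $\mathcal G$, all $y_t$ stay in a fixed bounded set, and $F_t$ and $G_t$ are Lipschitz on bounded sets. Induction on $t$ gives the second estimate in (4). Choose $\hat u_t$ so that $F_t(y_{t-1},\hat u_t)$ is a point of $S_t(y_{t-1})$ nearest to $y_t$. This point is within $2Z$ of $F_t(y_{t-1},u_t)$, and applying $G_t$ gives the first estimate. It is also within $Z/M$ of $y_t$, and induction from stage $s$ gives the third. □

**LEMMA 2.** *Let $f$ satisfy (3), let $Y$ be a finite set, and let $r,\theta>0$. There are a set $\mathcal P\subseteq Y\times Y$ with $|\mathcal P|\le C|Y|^2r^m/\theta$ and an exceptional set of $\lambda$-measure at most $\theta$ with the following property. If $u$ is not exceptional and $y,y'\in Y$ are within $r$ of $f(u)$, then $(y,y')\in\mathcal P$.*

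*Proof.* Let $n(u)$ count the points of $Y$ within $3r$ of $f(u)$. By (3) and Markov's inequality, $n(u)\le\bar n:=C|Y|(3r)^m/\theta$ outside a set of measure at most $\theta$. Let $\mathcal P$ consist of the pairs with $\|y-y'\|\le2r$ for which at most $\bar n$ points of $Y$ lie within $2r$ of $y$. Then $|\mathcal P|\le|Y|\bar n$, and the triangle inequality gives the stated property. □

### 3.2. A Lower Bound for Twisted Processes

By (3) and (4), every lattice with $B\le\varepsilon$ has $|\mathcal N_t|\ge c\,\varepsilon^{-m_t}$. Twist forces more. Two nearby descendants of a node reveal a tangent direction of its support. Twist makes these directions vary, so many different pairs of nearby nodes must exist.

**THEOREM 2.** *Suppose a regular path $u^*$ is twisted at $(s,t)$. Then there are $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $M\in[1,\infty]$, every $(\varepsilon,M)$-accurate lattice satisfies*
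$$|\mathcal N_t|\ge c\,\varepsilon^{-m_t}\min(M,\varepsilon^{-1})^{1/2}.$$
*In particular, an admissible lattice with $B\le\varepsilon$ has $|\mathcal N_t|\ge c\,\varepsilon^{-m_t-1/2}$.*

*Proof.* Write $m=m_t$, take $a,b$ from Definition 1, and put $e^*=d\Phi_t(u^*)b$.

*Step 1: a volume estimate.* Let $\nu(u)$ be the orthogonal projection of the fixed vector $d^2\Phi_t(u^*)[a,b]$ onto $R_{s,t}(u)^\perp$. By regularity, $\nu$ is smooth near $u^*$. Differentiating the identity $\langle\nu(u),d\Phi_t(u)b\rangle=0$ in the direction $a$ gives
$$\langle d\nu(u^*)a,e^*\rangle=-\|\nu(u^*)\|^2\ne0.$$
Since $d\Phi_t(u^*)a=0$, the differential of $\langle\nu(\cdot),e^*\rangle$ at $u^*$ is not a combination of the differentials of the components of $\Phi_t$.

Complete this function and $m$ independent components of $\Phi_t$ by linear functions to a map with invertible differential at $u^*$. Now replace $e^*$ by any $e$ with $\|e-e^*\|\le\eta$. If $\eta$ and $Q$ are small, the differential stays uniformly close to the same invertible matrix. The map is then injective on $Q$, with Jacobian bounded away from zero. Hence, for all such $e$, all $y$ and all $r,r'>0$,
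$$\lambda\{u:\|\Phi_t(u)-y\|\le r,\ |\langle\nu(u),e\rangle|\le r'\}\le Cr^mr'.\tag{5}$$
We also take $Q$ so small that (3) holds for $\Phi_t$ and that $\|d\Phi_t(u)b-e^*\|\le\eta/2$ on $Q$.

*Step 2: pairs of nodes.* Apply Lemma 1 with $\theta=1/10$, and put $\rho=4K\varepsilon/\eta$. Suppose that $u$ and $u'=u+\rho b$ both lie in $\mathcal G$, and set
$$y=y_t(u),\qquad y'=y_t(u'),\qquad e=(y'-y)/\rho.$$
By (4), $\|e-e^*\|\le\eta/2+2K\varepsilon/\rho=\eta$.

The two paths agree up to stage $s$, so they share the node $\xi=y_s(u)=y_s(u')$. By (4),
$$y'-y=\Phi_{s,t}(\xi,\hat u')-\Phi_{s,t}(\xi,\hat u)+O(\varepsilon/M).$$
Both $(\xi,\hat u)$ and $(\xi,\hat u')$ are within $O(\varepsilon)$ of $(\Phi_s(u),u)$. Taylor's formula gives
$$y'-y=\partial_u\Phi_{s,t}(\Phi_s(u),u)\,(\hat u'-\hat u)+O(\varepsilon^2+\varepsilon/M).$$
The first term lies in $R_{s,t}(u)$ and is therefore orthogonal to $\nu(u)$. Consequently,
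$$\|\Phi_t(u)-y\|\le K\varepsilon,\qquad|\langle\nu(u),e\rangle|\le C(\varepsilon+1/M).$$
By (5), the paths $u$ that produce any one pair $(y,y')$ have measure at most $C\varepsilon^m(\varepsilon+1/M)$.

*Step 3: counting.* Both $y$ and $y'$ are within $r=C\varepsilon$ of $\Phi_t(u)$. Apply Lemma 2 with $f=\Phi_t$, $Y=\mathcal N_t$ and $\theta=1/10$. The nonexceptional $u$ with $u,u'\in\mathcal G$ have measure at least $1-3\theta-O(\varepsilon)\ge1/2$, and their pairs lie in $\mathcal P$. Hence
$$\tfrac12\le C|\mathcal N_t|^2\varepsilon^m\cdot\varepsilon^m(\varepsilon+1/M),$$
which is the assertion. □

### 3.3. Processes without Twist

**LEMMA 3.** *Suppose no path near the regular path $u^*$ is twisted at $(s,t)$. Then, near $\Phi_t(u^*)$, there is a submersion $\pi$ from $\Xi_t$ to a Euclidean space with $\ker d\pi(\Phi_t(u))=R_{s,t}(u)$. In particular, $\pi\circ\Phi_t$ depends only on $u_2,\dots,u_s$ near $u^*$.*

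*Proof.* The derivative of $R_{s,t}$ vanishes along the connected fibers of $\Phi_t$. So $R_{s,t}(u)$ depends only on $\Phi_t(u)$ and defines a smooth field of subspaces on $\Xi_t$. Vector fields with values in these subspaces lift through $\Phi_t$ to vector fields whose components $u_2,\dots,u_s$ vanish. The latter class is closed under Lie brackets, and hence so is the former. The theorem of Frobenius gives $\pi$. □

**THEOREM 3.** *For a regular path $u^*$, the following are equivalent.*

1. *No path in some neighborhood of $u^*$ is twisted.*
2. *The process is autoregressive near $u^*$. That is, the $\Xi_t$ have local coordinates such that, for $u$ near $u^*$ and $t\ge2$, a block $\zeta_t$ of $k$ coordinates of $\Phi_t(u)$ has an invertible derivative in $u_t$, and every other coordinate of $\Phi_t(u)$ is a copy of a coordinate of $\Phi_{t-1}(u)$.*
3. *For every small enough cube $Q$ centered at $u^*$, the process conditioned on $\boldsymbol u\in Q$ has admissible lattices with $B\le\varepsilon$ and $|\mathcal N_t|=O(\varepsilon^{-m_t})$ for all $t$, as $\varepsilon\to0$.*
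4. *For some cube $Q$ centered at $u^*$, the conditioned process has admissible lattices with $B\le\varepsilon$ and $|\mathcal N_t|=o(\varepsilon^{-m_t-1/2})$ for all $t$.*

*Proof.* $1\Rightarrow2$. Say that a smooth function $z$ on $\Xi_t$ has *date $s$* if $z\circ\Phi_t$ depends only on $u_2,\dots,u_s$ near $u^*$. By Lemma 3, the differentials of such functions at $\Phi_t(u^*)$ fill the annihilator of $R_{s,t}(u^*)$. The gradient $\partial_{u_s}(z\circ\Phi_t)(u^*)$ vanishes exactly when $dz$ also annihilates $R_{s-1,t}(u^*)$. These gradients thus form a space of dimension $\dim R_{s-1,t}-\dim R_{s,t}$.

For each $s=2,\dots,t$, choose functions of date $s$ whose gradients form a basis of that space. Together they are $m_t$ functions with a block triangular Jacobian of full rank, so they are coordinates on $\Xi_t$. The block for $s=t$, which we call $\zeta_t$, has $\dim R_{t-1,t}=k$ members.

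We make these choices backwards in time. Suppose they have been made on $\Xi_t$. A coordinate $z$ chosen for a date $s<t$ defines the function $z'=z(F_t(\cdot,u_t^*))$ on $\Xi_{t-1}$, and $z'\circ\Phi_{t-1}=z\circ\Phi_t$. The functions $z'$ thus have the same dates and the same independent gradients. Complete them, date by date, to bases. This gives coordinates on $\Xi_{t-1}$ with the required property.

$2\Rightarrow3$. Let $\delta>0$ be small. At a node $\xi\in\Phi_{t-1}(Q)$, consider the shocks $v\in Q_t$ with $\zeta_t(F_t(\xi,v))\in\delta\mathbb Z^k$. By the inverse function theorem, they form a finite $O(\delta)$-dense subset of $Q_t$, uniformly in $\xi$. Round $\boldsymbol u_t$ to the nearest such $v$ and move to $F_t(\xi,v)$. This lattice is admissible and has $B=O(\delta)$. By induction, all coordinates of all nodes lie in $\delta\mathbb Z$, so $|\mathcal N_t|=O(\delta^{-m_t})$.

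The implication $3\Rightarrow4$ is immediate. For $4\Rightarrow1$, apply Theorem 2 to the conditioned process, which satisfies Assumption 1. □

### 3.4. Sharpness of the Gap

Consider a demand that depends linearly on a random price, with intercept and slope announced one stage ahead. Let $\xi_1=0\in\mathbb R^4$, let the shocks be uniform on $[0,1]^3$, and let
$$F_t(\xi,u)=(u^1,\ u^2,\ u^3,\ \xi^1+\xi^2u^3),\tag{6}$$
where superscripts denote components. This map is affine in the state.

**THEOREM 4.** *For the process (6) and fixed $T\ge3$, the least width of an admissible lattice with $B\le\varepsilon$ is of exact order $\varepsilon^{-9/2}$ as $\varepsilon\to0$.*

*Proof.* All interior paths are regular, and $m_t=4$ for $t\ge3$. Let $b$ be the direction of $u_t^3$. Let $a$ increase $u_{t-1}^2$ at rate one and decrease $u_{t-1}^1$ at rate $u_t^3$. Then $d\Phi_ta=0$ and $d^2\Phi_t[a,b]=(0,0,0,1)\notin R_{t-1,t}$. Theorem 2 gives the lower bound.

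For the upper bound, we round prices to fractions with small denominators. Let $q(v)$ be the least denominator of a fraction in $[0,1]$ within $1/n$ of $v\in[0,1]$. By Dirichlet's theorem, for each integer $L\ge1$, the point $v$ is within $1/(qL)$ of such a fraction with denominator $q\le L$. If $q(v)>L$, this denominator satisfies $q<n/L$. Each $q$ accounts for a set of $v$ of length at most $2/L$. The set $\{q(v)>L\}$ therefore has length at most $2n/L^2$, and
$$\int_0^1q(v)\,dv\le1+\sum_{L\ge1}\min(1,2n/L^2)=O(\sqrt n).$$
This estimate is classical (Kruyswijk and Meijer 1977).

Split $[0,1]$ into $n$ equal intervals and minimize $q(v)$ on each. This gives fractions with denominators $q_1,\dots,q_n$, each within $2/n$ of all points of its interval, with $\sum_jq_j=O(n^{3/2})$. Round $u^3$ to the fraction of its interval, and round $u^1,u^2$ to multiples of $1/n$.

The resulting lattice is admissible, with $B=O(1/n)$. When the price is the $j$-th fraction, the last coordinate is a multiple of $1/(nq_j)$ in $[0,2]$. Hence
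$$N\le(n+1)^2\sum_j(2nq_j+1)=O(n^{9/2}).\qquad□$$

## 4. Processes Driven by One Shock

In (6), the extra nodes of one stage do not affect the next, because the last two coordinates are forgotten. With a single shock, extra nodes create extra support curves, which in turn require more nodes.

**THEOREM 5.** *Let $k=1$, and let $F_t=F$ be real analytic and independent of $t$. Suppose some regular path is twisted at a pair $(s,t_1)$ with $m_s=d$. Then, for small $\varepsilon$, every admissible lattice with $B\le\varepsilon$ satisfies*
$$|\mathcal N_T|\ge c\,\varepsilon^{-\gamma},\qquad\gamma=d+1-2^{\,t_1-1-T}.$$
*For every $d\ge2$ there is a process that satisfies these hypotheses for all large $T$ and has admissible lattices with $B\le\varepsilon$ and $N=O(\varepsilon^{-d-1})$ for every fixed $T$.*

*Proof.* *Step 1: choice of a path.* Call a property *generic* if it holds off the zero set of a nonzero analytic function. Since $m_s=d$ at some path, $F$ is generically a submersion. By induction, so is $\Phi_t$ for every $t\ge s$.

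Let $j\le t_1-s$ be the least integer such that some regular path is twisted at a pair $(s',s'+j)$ with $m_{s'}=d$. Where $m_{s'}=d$, the map $u\mapsto(\Phi_{s'}(u),u_{s'+1},\dots,u_{s'+j})$ is a submersion. Twist there is thus a property of the $j$-step transition function, which does not depend on $s'$. By Cramer's rule, the kernel direction and a normal vector that witness the twist extend to analytic fields of such vectors. The property is therefore generic.

Put $t_0=s+j-1\le t_1-1$, and choose a generic regular path $u^*$. It has the following properties.

- For $t\ge s$, we have $m_t=d$.
- For $t\ge t_0$, the space $R_{t-j+1,t}$ has a dimension $r$ that is independent of $t$, and no nearby path is twisted at $(t-j+1,t)$.
- For $t>t_0$, the path $u^*$ is twisted at $(t-j,t)$. In particular, $R_{t-j,t}$ is strictly larger than $R_{t-j+1,t}$ and has dimension $r+1$.

Let $n=d-r$. For $t\ge t_0$, Lemma 3 gives submersions $\pi_t$ to $\mathbb R^n$ whose differentials have kernel $R_{t-j+1,t}$. Put $f_t=\pi_t\circ\Phi_t$. If $j=1$, then $r=0$ and we may take $f_t=\Phi_t$.

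*Step 2: two points determine a curve.* Fix $t>t_0$, and let $b$ be the direction of $u_{t-j+1}$. If a direction lies in $\ker df_{t-1}$, then $d\Phi_t$ maps it into $R_{t-j,t}$. So $df_t$ maps $\ker df_{t-1}$ onto the line spanned by $df_tb\neq0$, and $(f_{t-1},f_t)$ has constant rank $n+1$.

Let $\sigma$ be a component of $f_t$ with $d\sigma\,b\ne0$. After reordering components, the rank theorem gives a smooth function $\kappa(z,\sigma)$ with
$$f_t=(\sigma,\kappa(f_{t-1},\sigma))$$
near $u^*$. Thus each value $z$ of $f_{t-1}$ determines a curve of possible values of $f_t$.

Since $f_t$ is a submersion, $\partial_z\kappa$ has a one-dimensional kernel. The space $R_{t-j,t}$ is the preimage under $d\pi_t$ of the line spanned by $(1,\partial_\sigma\kappa)$. In the direction $a$ of Definition 1, the quantities $\Phi_t$, $\sigma$ and $\kappa$ are stationary, but $R_{t-j,t}$ is not. Hence $\partial_z\partial_\sigma\kappa$ does not vanish on $\ker\partial_z\kappa$, and the linear map $(\partial_z\kappa,\partial_z\partial_\sigma\kappa)$ is injective.

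For $z$ and $\sigma\ne\sigma'$ near their values at $u^*$, the differential of
$$z\mapsto\Big(\kappa(z,\sigma),\ \frac{\kappa(z,\sigma')-\kappa(z,\sigma)}{\sigma'-\sigma}\Big)$$
is uniformly close to that linear map. This map is therefore injective on a fixed small ball. Locally, two distinct points lie on the curve of at most one $z$.

*Step 3: induction over the stages.* Take $Q$ small enough for Step 2 and for (3). Put
$$\theta_t=\tfrac12\,8^{\,t_0-t},\qquad\gamma_t=n+1-2^{\,t_0-t}.$$
Apply Lemma 1 with $\theta=\theta_T/2$ and $M=\infty$, and let $z_t=\pi_t\circ y_t$ on $\mathcal G$.

By (4), $y_t(u)=\Phi_t(\hat u)$. So $z_t(u)$ is within $O(\varepsilon)$ of $f_t(u)$ and lies on the curve of $z_{t-1}(u)$. Moreover, Lemma 3 gives $z_t(u)=\pi_t(\Phi_{t-j+1,t}(y_{t-j+1}(u),u^*))$. On $\mathcal G$, the map $z_t$ thus depends only on $u_2,\dots,u_{t-j+1}$.

We claim that, for $t_0\le t\le T$ and measurable $A\subseteq\mathcal G$,
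$$\lambda(A)\ge1-\theta_t\quad\Longrightarrow\quad|z_t(A)|\ge c\,\varepsilon^{-\gamma_t}.\tag{7}$$
For $t=t_0$, this follows from (3).

Let $t>t_0$, and take $b$ as in Step 2. Let $\rho$ be a large enough multiple of $\varepsilon$ that $z_t(u)\ne z_t(u+\rho b)$ whenever both paths lie in $\mathcal G$. Apply Lemma 2 to $f_t$ and $Y=z_t(A)$, with parameter $\theta_t$ and a radius $C\varepsilon$ large enough to cover both points. Let $A'$ be the set of nonexceptional $u$ with $u,u+\rho b\in A$. For small $\varepsilon$, we have $\lambda(A')\ge1-4\theta_t$.

Cut $Q$ into segments parallel to $b$. Let $A''$ be the part of $A'$ on those segments that lie at least half in $A'$. On the other segments, $A'$ is smaller than its complement, so $\lambda(A'')\ge1-8\theta_t=1-\theta_{t-1}$. By induction, $z_{t-1}$ takes at least $c\,\varepsilon^{-\gamma_{t-1}}$ values on $A''$.

On the part of $A'$ in a retained segment, $z_{t-1}$ is constant. The map $z_t$ takes at least $c/\varepsilon$ values there, because $\sigma$ moves at a speed bounded away from zero. By Step 2, the pair $(z_t(u),z_t(u+\rho b))$ determines $z_{t-1}(u)$. There are thus at least $c\,\varepsilon^{-\gamma_{t-1}-1}$ different pairs, and all of them lie in $\mathcal P$. Hence
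$$c\,\varepsilon^{-\gamma_{t-1}-1}\le C|z_t(A)|^2\varepsilon^n.$$
Since $2\gamma_t=n+1+\gamma_{t-1}$, this proves (7).

*Step 4: the remaining $r$ dimensions.* If $j=1$, apply (7) to $\mathcal G$. Otherwise, cut $Q$ into slices on which only $u_{T-j+2},\dots,u_T$ vary. Let $A$ be the part of $\mathcal G$ on those slices that lie at least half in $\mathcal G$, so that $\lambda(A)\ge1-\theta_T$.

On the part of $\mathcal G$ in such a slice, $z_T$ is constant. The map $\Phi_T$ has rank $r$ along the slice, so $y_T$ takes at least $c\,\varepsilon^{-r}$ values there, by (4) and the estimate (3) on the slice. With (7), this gives $|\mathcal N_T|\ge c\,\varepsilon^{-\gamma_T-r}$. Finally, $\gamma_T+r\ge\gamma$.

*Step 5: sharpness.* Take (2) with initial state $0$ and shocks uniform on $[-1,1]$. Round the shocks to multiples of $1/\ell$. Then $p_t\in\ell^{-1}\mathbb Z$ and $v_t\in\ell^{-2}\mathbb Z$, and the lattice is admissible with
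$$B\le T/\ell,\qquad N\le4T^2\ell^3.\tag{8}$$
Together with Example 2, this settles $d=2$.

For $d>2$, use the state $(p_t,v_t,v_{t-1},\dots,v_{t'})$ with $t'=t-d+2$, where entries before stage $1$ are zero. It is determined by $(p_{t'},v_{t'})$ and the last $d-2$ shocks, so the same rounding gives $O(\ell^{d+1})$ nodes. Near a regular path with distinct positive shocks, these $d$ quantities are coordinates of the state for $t'\ge3$. Hence $m_t=d$ for large $t$, and the path is twisted at $(t'-1,t)$ by the argument of Example 2. □

*Remark 2.* For both models of Example 2 and $T\ge4$, Theorem 5 gives $N\ge c\,\varepsilon^{-3+2^{3-T}}$. Over long horizons, no admissible construction can therefore converge with an exponent better than $N^{-1/3}$, although the quantization rate in the plane is $N^{-1/2}$. The recursion for $\gamma_t$ is the one that the Szemerédi-Trotter theorem would give for straight lines.

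## 5. Random Walks That Do Not Recombine

The lattice (8) relies on arithmetic relations between the increments $(u,u^2)$. An arbitrarily small perturbation destroys them. Fix $\eta>0$, draw $g_0,g_1,\dots$ independently and uniformly from $[-\eta,\eta]$, and put
$$\phi(u)=u^2+\sum_{i\ge0}g_i\frac{u^i}{i!}.$$
With $\phi$ held fixed, consider the random walk
$$\boldsymbol\xi_t=\boldsymbol\xi_{t-1}+(\boldsymbol u_t,\phi(\boldsymbol u_t)).\tag{9}$$
The shocks may be uniform on $[-1,1]$ or standard normal. The lower bound uses only that their density is at most one.

**LEMMA 4.** *For almost every $\phi$, every admissible lattice of width $N$ for (9) has the following property. Each arc between two consecutive stages can be assigned to one of its endpoints so that no node receives more than $2\log_2(2N)$ of these arcs.*

*Proof.* We first show that, almost surely, any $m$ distinct vectors $(v_i,\phi(v_i))$ have rank at least $m/2$ over $\mathbb Q$. Suppose their rank is $r<m/2$. Then $(v_i)_i$ and $(\phi(v_i))_i$ both lie in the orthogonal complement $W\subseteq\mathbb R^m$ of the rational relations, and $\dim W=r$.

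There are countably many such spaces $W$. Fix one, and fix the $g_i$ with $i\ge m$. For $v,w\in W$, where $v$ has distinct entries, the equations $\phi(v_i)=w_i$ form a Vandermonde system. They determine $(g_0,\dots,g_{m-1})$ as a smooth function of $(v,w)$. The domain of this function has dimension $2r<m$, so its image is a null set. Fubini's theorem gives the claim.

The matroid partition theorem (Edmonds 1965) states that a finite set of vectors is a union of two independent sets if every subset $J$ has rank at least $|J|/2$. The increments used by the arcs therefore split into two classes, each independent over $\mathbb Q$. It suffices to assign the arcs of one class with at most $\log_2(2N)$ per node.

Regard the nodes of the two stages as at most $2N$ distinct vertices. Take an arc of the class, with tail $\xi$ and increment $z$. Choose a $\mathbb Q$-linear map $\chi:\mathbb R^2\to\mathbb Q$ that equals $1$ on $z$ and $0$ on the other increments of the class. Split the vertices according to whether $\chi\le\chi(\xi)$.

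Both parts are nonempty. All arcs of the class between the parts have increment $z$, so they form a matching. Assign each of them to its endpoint in the smaller part, and repeat within both parts. Whenever a vertex receives an arc, the size of its part is at least halved. This happens at most $\log_2(2N)$ times. □

**THEOREM 6.** *For almost every $\phi$, the following holds for all $T\ge2$ and $\varepsilon>0$. If an admissible lattice for (9) has $B\le\varepsilon$ and width $N$, then, with $\delta=\varepsilon/(T-1)$ and $\Lambda=\log_2(2N)$,*
$$\Lambda>\tfrac12\,\delta^{-1/3}\qquad\text{or}\qquad N\ge(32\Lambda\delta)^{-(T-1)}.\tag{10}$$
*In particular:*

1. *For fixed $T$ and small $\varepsilon$, we have $N\ge c\,(\varepsilon\log(1/\varepsilon))^{-(T-1)}$.*
2. *For fixed $\varepsilon$ and large $T$, we have $\log_2(2N)>\frac12((T-1)/\varepsilon)^{1/3}$.*

*Proof.* Let $H$ denote Shannon entropy in bits. Fix $t$, and write $X=\tilde{\boldsymbol\xi}_{t-1}$ and $Y=\tilde{\boldsymbol\xi}_t$. Let $w(\xi)=d_W(P_t(\xi),\tilde P_t(\xi))$ and $e_t=\mathbb Ew(X)$.

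The first coordinate has density at most one under $P_t(\xi)$. Transporting mass $p$ to a single point therefore costs at least $p^2/4$. The transition probabilities at $\xi$ thus satisfy $\sum_ip_i^2\le4w(\xi)$. Entropy is at least $-\log_2\sum_ip_i^2$, so Jensen's inequality gives
$$H(Y\mid X)\ge-\log_2(4e_t).$$

Let $J=1$ if Lemma 4 assigns the arc $(X,Y)$ to $X$, and let $J=0$ otherwise. By the Cauchy-Schwarz inequality, any $2\Lambda$ or fewer arcs leaving $\xi$ have total probability at most $\sqrt{8\Lambda w(\xi)}$. Hence $\mathbb P(J=1)\le\sqrt{8\Lambda e_t}$. Given $Y$ and $J=0$, at most $2\Lambda$ values of $X$ are possible. It follows that
$$H(X\mid Y)\le H(J)+H(X\mid Y,J)\le1+\log_2(2\Lambda)+\Lambda\sqrt{8\Lambda e_t}.$$
Subtracting the two estimates yields
$$H(Y)-H(X)=H(Y\mid X)-H(X\mid Y)\ge-\log_2(16\Lambda e_t)-\sqrt{8\Lambda^3e_t}.$$
The right side is convex and decreasing in $e_t$, and the $e_t$ have average at most $\delta$. Summing over $t$ gives
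$$\log_2N\ge H(\tilde{\boldsymbol\xi}_T)\ge(T-1)\Big(-\log_2(16\Lambda\delta)-\sqrt{8\Lambda^3\delta}\Big).$$
If the first alternative in (10) fails, the square root is at most one, and the second alternative follows.

For 1, we may assume $N\le\varepsilon^{-(T-1)}$. Then $\Lambda=O(\log(1/\varepsilon))$, so the second alternative applies for small $\varepsilon$ and gives the bound.

For 2, suppose that $\Lambda\le\frac12\delta^{-1/3}$. Then $N\ge(16\delta^{2/3})^{-(T-1)}\ge2^{T-1}$ for large $T$. This contradicts $\Lambda\le\frac12((T-1)/\varepsilon)^{1/3}$. □

*Remark 3.* For uniform shocks, rounding each shock gives an admissible scenario tree with $O(\varepsilon^{-(T-1)})$ leaves. Part 1 is therefore sharp up to logarithms. By contrast, (8) shows that the unperturbed walk needs at most $4T^2\lceil T/\varepsilon\rceil^3$ nodes per stage. The kernels of both walks are $1$-Lipschitz in $d_W$. Continuity of the kernels alone thus cannot guarantee admissible lattices of size polynomial in $T$ and $1/\varepsilon$.

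## 6. Conclusion

The support condition in the stability theory of Wozabal (2023) determines how small a lattice can be. For a smooth process localized near a regular path, it is compatible with the quantization rate exactly when the process is an autoregression. Otherwise the exponent rises by at least $1/2$ in some stage. For the analytic one-shock models of Section 4, the guaranteed increase approaches $1$. For the random walks of Section 5, recombination saves at most logarithmic factors over a tree at a fixed horizon. With bounded shocks, the quantization rate can be restored by allowing impossible transitions, provided the value functions have bounded Lipschitz constants off the support.

Several questions remain open. The characterization in Theorem 3 is local and does not treat singular paths. We have no matching construction for GARCH, and for realized variance the upper and lower exponents meet only as $T\to\infty$. Theorem 6 requires exact admissibility and a randomly chosen curve. An explicit algebraic example with the same behavior would be of interest.
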